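# OPTIMALITY OF THE ALTERNATING RESOLVENT ALGORITHM FOR A PRESCRIBED MODULUS OF CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Tuyen proved that their regularized alternating resolvent algorithm for two accretive operators is asymptotically regular in uniformly convex spaces. We show that no deterministic resolvent method has a better worst-case dependence on the modulus of convexity, up to constants. Let $\delta:(0,2]\to(0,1]$ be such that $\delta(s)/s^2$ is nondecreasing. We construct a uniformly Gâteaux differentiable norm on $\ell^2$, arbitrarily close to the usual one, whose modulus of convexity is at least $\delta/40$. Suppose that a common zero lies in its unit ball. For small $\varepsilon$, every deterministic method, whatever its step sizes, needs $c/\delta(400\varepsilon)$ resolvent evaluations to guarantee residual $\varepsilon$, while the algorithm of Kim and Tuyen needs at most $640/\delta(\varepsilon)$. In $\ell^p$ with $2<p<\infty$, their algorithm is of optimal order among deterministic methods with bounded steps.

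*2020 Mathematics Subject Classification.* 47H06, 47J25, 46B20, 90C60.

*Key words and phrases.* accretive operators, alternating resolvents, modulus of convexity, lower complexity bounds.

## 1. Introduction

Consider two accretive operators $A$ and $B$ in a real Banach space $E$, with resolvents $J^A_\lambda=(I+\lambda A)^{-1}$ and $J^B_\lambda=(I+\lambda B)^{-1}$. We are concerned with the problem of finding a point of
$$S:=A^{-1}0\cap B^{-1}0\neq\emptyset .$$
For maximal monotone operators in a Hilbert space, alternating the two resolvents gives a weakly convergent sequence (see Bauschke, Combettes and Reich [2]). In 2017, Kim and Tuyen [8] studied the regularized algorithm
$$x_{2n+1}=J^A_{\beta_n}\big(\alpha_nu+(1-\alpha_n)x_{2n}\big),\qquad x_{2n+2}=J^B_{\gamma_{n+1}}x_{2n+1}.\tag{1.1}$$
Under their Condition A on the parameters, they showed that $\|x_{n+1}-x_n\|\to0$ if $E$ is uniformly convex [8, Lemma 3.1]. They also showed that this property implies strong convergence if $E$ is reflexive and strictly convex with a uniformly Gâteaux differentiable norm [8, Theorem 3.3]. They observed that uniform convexity is not needed when $B=0$ [8, Remark 3.2].

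The modulus of convexity thus enters only because there is a second operator. We ask whether this dependence belongs to the algorithm or to the problem.

Upper bounds are well understood. For one nonexpansive mapping, the estimate of Sabach and Shtern [14] gives residual $\varepsilon$ after $O(1/\varepsilon)$ steps, and its proof works in any normed space. For two mappings, Ariza-Ruiz, López-Acedo and Nicolae [1] and Leuştean and Pinto [9] obtained rates that depend on a modulus of convexity.

The dimension-free lower bounds that we know for such residuals have order $1/\varepsilon$. We mention those of Park and Ryu [13] in Hilbert spaces, of Contreras and Cominetti [4] for Mann-type iterations in normed spaces, and of Jang and Ryu [6] for higher-order methods. In a Hilbert space, $O(1/\varepsilon)$ evaluations also suffice for two operators, by accelerated splitting with large steps ([7, 10]; see Example 5.1). One might therefore hope to accelerate (1.1) in Banach spaces too.

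Our purpose is to prove that, in general, this cannot be done. We obtain the following results for deterministic methods.

- For every modulus of convexity, there is a renorming of $\ell^2$, with a comparable modulus and satisfying the hypotheses of [8, Theorem 3.6], in which (1.1) is optimal up to constants in front of and inside the modulus (Theorem 3.2 and Corollary 4.1). Competing methods may use arbitrary points and step sizes.
- The norm can be made uniformly smooth, at the cost of a factor that tends to zero as slowly as we like (Theorem 3.3).
- In some space satisfying the hypotheses of [8, Theorem 3.3], no method has a uniform rate (Theorem 3.4).
- In $\ell^p$ with $2<p<\infty$, the optimal order for bounded steps is $\varepsilon^{-p}$ (Theorem 3.5 and Corollary 4.3).

We use the resisting oracle technique of Nemirovsky and Yudin [12], in which each evaluation uncovers one link of a chain; compare [6, 13]. The main new ingredient is the norm. It allows a contractive projection to produce a large residual from the last link without revealing that link.

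## 2. Preliminaries

We use the terminology of [8], and write $j$ for the normalized duality mapping of a smooth space. The modulus of convexity of $E$ is
$$\delta_E(s)=\inf\Big\{1-\tfrac12\|a+b\|:\ \|a\|,\|b\|\le1,\ \|a-b\|\ge s\Big\},\qquad 0<s\le2 .$$

**Lemma 2.1** ([5]). *If $\dim E\ge2$, then $\delta_E(s)/s$ is nondecreasing. Moreover, there is an absolute constant $K$ such that $\delta_E(s)/s^2\le K\delta_E(t)/t^2$ whenever $0<s\le t\le2$.*

A function $\delta:(0,2]\to(0,1]$ is called *admissible* if $\delta(s)/s^2$ is nondecreasing. In that case $\delta(s)/s^2\le1/4$.

A *normalized pair* is a pair of $m$-accretive operators $A,B$ having a common zero of norm at most $1$. The *residual* of $x\in E$ is
$$\operatorname{res}(x)=\max\big\{\|x-J^A_1x\|,\ \|x-J^B_1x\|\big\}.$$

A *method with $N$ evaluations* works as follows. For $i=1,\dots,N$, it chooses a point $x^i\in E$, a step $\lambda_i>0$ and one of the two operators, and it receives $J^A_{\lambda_i}x^i$ or $J^B_{\lambda_i}x^i$. It then outputs a point of $E$. All choices are arbitrary deterministic functions of the earlier answers. No linear span assumption is made.

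We denote by $N_E(\varepsilon)$ the least $N$ for which some method outputs a point of residual at most $\varepsilon$ for every normalized pair. If there is no such $N$, we put $N_E(\varepsilon)=\infty$.

**Lemma 2.2.** *Let $E$ be smooth, let $P$ be a linear projection with $\|P\|\le1$, and let $q\in E$. Then $\langle k,j(w)\rangle=0$ for all $k\in\ker P$ and $w\in R(P)$. The operator $Ax=\ker P$ with domain $q+R(P)$ is $m$-accretive, has $q$ as a zero, and satisfies*
$$J^A_\lambda x=q+P(x-q)\qquad(\lambda>0).$$

*Proof.* The function $t\mapsto\|w+tk\|^2$ is minimal at $0$. This gives the first assertion, and hence accretivity. The rest follows from $E=R(P)\oplus\ker P$. □

We say that such an operator is of *projection type*.

Let $H=\ell^2$, with unit vector basis $(e_i)$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $H$ and of Hilbert sums. Put
$$V=\{v\in H:\ |v|=1\text{ and }|v-e_i|\le1/4\text{ for some }i\}.$$

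**Lemma 2.3.** *We have $(v,v')\ge-1/2$ for all $v,v'\in V$. Every finite subset of $H$ is orthogonal to some element of $V$.*

*Proof.* The first claim follows from $(v,v')\ge(e_i,e_k)-|v-e_i|-|v'-e_k|$. If $Y\subset H$ is a finite-dimensional subspace, the orthogonal projection of $e_i$ onto $Y$ tends to $0$. So the normalized projection of $e_i$ onto $Y^\perp$ lies in $V$ for large $i$. □

**Lemma 2.4.** *Let $2<p<\infty$ and $\varphi(t)=|t|^{p-2}t$. There is $\theta=\theta_p\in(0,1/2]$ such that*
$$(a-b)\,\varphi\big((1-\theta)a+\theta b\big)\ge\frac{|a|^p-|b|^p}{p}\qquad(a,b\in\mathbb R).$$

*Proof.* Let $\theta$ be the minimum of $\int_0^1(1-t)|\ell(t)|^{p-2}dt$ over the compact set of affine functions $\ell$ with $\max_{[0,1]}|\ell|=1$. Then $0<\theta\le1/2$. For $g(t)=|a+t(b-a)|^p/p$ we get
$$g'(\theta)-g'(0)\le\theta\max_{[0,1]}g''\le\int_0^1(1-t)g''(t)\,dt=g(1)-g(0)-g'(0).$$
Thus $-g'(\theta)\ge g(0)-g(1)$, which is the claim. □

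## 3. Main results

We begin with the upper bound. It is a quantitative form of [8, Lemma 3.1], obtained by the known arguments of [9, 14].

**Theorem 3.1.** *Let $E$ be uniformly convex, let $(A,B)$ be a normalized pair, and let $0<\varepsilon\le2$. Run* (1.1) *with $u=x_0=0$, $\alpha_n=2/(n+2)$ and $\beta_n=\gamma_n=1$. If $n+3>8/\delta_E(\varepsilon)$, then $\operatorname{res}(x_{2n+1})<\varepsilon$. Consequently,*
$$N_E(\varepsilon)\le16/\delta_E(\varepsilon).$$

*Proof.* Let $q\in S$ with $\|q\|\le1$. Put $T=J_1^BJ_1^A$ and $w_n=(1-\alpha_n)x_{2n}$. Then $w_0=0$ and $w_{n+1}=(1-\alpha_{n+1})Tw_n$. By induction $\|w_n-q\|\le1$, so $\|Tw_n\|\le2$. We have $\|w_1-w_0\|\le2/3$ and
$$\|w_{n+1}-w_n\|\le(1-\alpha_{n+1})\|w_n-w_{n-1}\|+2(\alpha_n-\alpha_{n+1}).$$
Induction gives $\|w_{n+1}-w_n\|\le4/(n+3)$. Hence $\|w_n-Tw_n\|\le8/(n+3)<\delta_E(\varepsilon)$.

Put $a=w_n-q$, $b=x_{2n+1}-q$ and $c=x_{2n+2}-q$. By accretivity,
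$$\|c\|\le\tfrac12\|b+c\|\le\|b\|\le\tfrac12\|a+b\|\le\|a\|\le1 .$$
If $\|a-b\|\ge\varepsilon$, then Lemma 2.1 gives
$$\|a-c\|\ge\|a\|-\tfrac12\|a+b\|\ge\|a\|\,\delta_E(\varepsilon/\|a\|)\ge\delta_E(\varepsilon),$$
a contradiction. So $\|a-b\|<\varepsilon$, and in the same way $\|b-c\|<\varepsilon$. For $x=x_{2n+1}$ we have $\|x-J_1^Ax\|\le\|a-b\|$ and $\|x-J^B_1x\|=\|b-c\|$. The last assertion follows by taking $n=\lfloor8/\delta_E(\varepsilon)\rfloor-2$. □

We now construct the spaces for the lower bound.

**Condition B.** The numbers $\kappa,\sigma,\mu$ and the even integer $m\ge2$ satisfy
$$0<\kappa\le\tfrac14,\qquad0<\sigma\le\tfrac\kappa2,\qquad0<\mu\le\tfrac14,\qquad2\mu\sigma^2m\le\kappa .$$

Here $m$ will be the length of the chain and $\sigma$ the size of the residual. The number $\mu$ measures the curvature of the sphere in the direction of the residual.

Fix such parameters and put $\eta=\min\{\sigma^2,1/m\}$. Let $X=H^{m+1}\times\mathbb R$, with elements $x=(z_0,\dots,z_m,y)$. Write $|z|^2=\sum_{k=0}^m|z_k|^2$, so that $|x|^2=|z|^2+y^2$, and set
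$$D(x)=\sum_{k=0}^{m-1}(-1)^k|z_k|^2 .$$
Consider the quadratic forms
$$\begin{aligned}\Phi(x)&=|z|^2-\kappa D(x)+\mu y^2,\\ \Psi_v(x)&=|z|^2+\kappa D(x)+\mu\big(y-\sigma(z_m,v)\big)^2+3\mu\sigma^2(z_m,v)^2\qquad(v\in V),\\ \Gamma_\pm(x)&=(1-\sigma^2)\big(|z|^2\pm\kappa D(x)\big)+y^2.\end{aligned}\tag{3.1}$$
Let $F$ be the supremum of all these forms, and let $f$ be its Moreau envelope [11]:
$$f(x)=\min_{w\in X}\big\{F(w)+\eta^{-1}|x-w|^2\big\}.$$
For a positive form $\Theta(x)=(Lx,x)$ with $L$ self-adjoint, the corresponding minimum is attained at $w=(I+\eta L)^{-1}x$ and equals
$$\widetilde\Theta(x)=\big(L(I+\eta L)^{-1}x,x\big).\tag{3.2}$$
For a function $g$ we write $\Delta_g(a,b)=\frac12g(a)+\frac12g(b)-g(\frac{a+b}2)$.

**Lemma 3.1.** *The function $\sqrt f$ is a norm on $X$. For $x,h,a,b\in X$ and $d=(a-b)/2$, we have:*

(i) $(1-\kappa)|x|^2\le f(x)\le(1+\kappa)^2|x|^2$;

(ii) $\Delta_f(a,b)\ge\frac\mu2|d|^2$;

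(iii) $\Delta_f(a,b)\ge\frac34\big(|d|^2-5\sigma^2(|a|^2+|b|^2)\big)$;

(iv) $f(x+h)+f(x-h)-2f(x)\le2\eta^{-1}|h|^2$.

*Proof.* Put $G(x)=|x|^2+\kappa|D(x)|$. We have $\Phi,\Gamma_\pm\le G$ and
$$\Psi_v\le|z|^2+\kappa|D|+2\mu y^2+5\mu\sigma^2|z|^2 .$$
So $f\le F\le(1+3\sigma^2)G$. Since $\Gamma_\pm\le2|\cdot|^2$, formula (3.2) gives
$$f\ge\frac{\max\{\Gamma_+,\Gamma_-\}}{1+2\eta}\ge\frac{1-\sigma^2}{1+2\sigma^2}\,G\ge(1-3\sigma^2)G .$$
Therefore
$$|f-G|\le3\sigma^2G,\tag{3.3}$$
and (i) follows because $3\sigma^2\le\kappa$.

For a quadratic form $\Theta$ we have $\Delta_\Theta(a,b)=\Theta(d)$. Hence a supremum $g$ of forms that all dominate $c|\cdot|^2$ satisfies $\Delta_g(a,b)\ge c|d|^2$. Since $(y-t)^2+3t^2\ge\frac34y^2$, this applies to $F$ with $c=3\mu/4$. Let $w_a,w_b$ be the minimizers defining $f(a),f(b)$, and put $d'=(w_a-w_b)/2$. Using their midpoint as a competitor for $f(\frac{a+b}2)$, we obtain
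$$\Delta_f(a,b)\ge\frac{3\mu}4|d'|^2+\frac1\eta|d-d'|^2\ge\Big(\frac4{3\mu}+\eta\Big)^{-1}|d|^2\ge\frac\mu2|d|^2 .$$
This is (ii). In particular $f$ is convex. It is also even and $2$-homogeneous, so $\sqrt f$ is a norm.

Next, $G$ is the maximum of two forms that dominate $\frac34|\cdot|^2$. By (3.3) and the convexity of $G$,
$$\Delta_f(a,b)\ge\tfrac34|d|^2-3\sigma^2\big(G(a)+G(b)\big).$$
As $G\le\frac54|\cdot|^2$, this gives (iii). For (iv), use the minimizer for $f(x)$ as a competitor for $f(x\pm h)$. □

**Lemma 3.2.** *Let $\Theta(x)=(Lx,x)$ be one of the forms* (3.1)*, and let $W$ be a finite-dimensional subspace on which $F=\Theta$. Then there is a linear projection $P$ with range $(I+\eta L)W$ and kernel $(LW)^\perp$, and $f(Px)\le f(x)$ for all $x$.*

*Proof.* Clearly $\widetilde\Theta\le f$. If $x\in(I+\eta L)W$, then the minimizer in (3.2) lies in $W$, so $f(x)=\widetilde\Theta(x)$. Let $P$ be the $\widetilde\Theta$-orthogonal projection onto $(I+\eta L)W$. By (3.2), its kernel is $(LW)^\perp$. Finally,
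$$f(Px)=\widetilde\Theta(Px)\le\widetilde\Theta(x)\le f(x).\qquad\square$$

Now take any sequence $(\kappa_n,\sigma_n,\mu_n,m_n)$ of parameters satisfying Condition B, with associated $X_n$ and $f_n$. Let $E$ be the Hilbert sum of the $X_n$, renormed by
$$\|x\|^2=\sum_nf_n(x_n).\tag{3.4}$$
By Lemma 3.1(i), $E$ is a renorming of $\ell^2$, and $\frac34|x|^2\le\|x\|^2\le\frac{25}{16}|x|^2$.

**Lemma 3.3.** *The space $E$ is strictly convex, and its norm is uniformly Gâteaux differentiable. If $\delta$ is admissible and*
$$\mu_n=\frac{\delta(16\sigma_n)}{(16\sigma_n)^2}\quad\text{for all }n,\tag{3.5}$$
*then $\delta_E\ge\delta/40$.*

*Proof.* Strict convexity follows from Lemma 3.1(ii). If $h$ lies in finitely many summands and $\|x\|=1$, then Lemma 3.1(iv) gives
$$\|x+th\|+\|x-th\|-2\le\tfrac12\big(\|x+th\|^2+\|x-th\|^2-2\big)\le C_ht^2 .$$
Such $h$ are dense. So for every $h\in E$ the left side is $o(t)$, uniformly on the unit sphere. This is uniform Gâteaux differentiability.

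Assume (3.5). Let $\|a\|,\|b\|\le1$ and $\|a-b\|\ge s$. Put $d=(a-b)/2$ and
$$c_n=|d_n|^2-\frac{5s^2}{256}\big(|a_n|^2+|b_n|^2\big).$$
Since $|d|^2\ge4s^2/25$ and $|a|^2+|b|^2\le8/3$, we have $\sum_nc_n\ge s^2/10$. We claim that
$$\Delta_{f_n}(a_n,b_n)\ge\frac{\delta(s)}{2s^2}\,c_n .$$
If $16\sigma_n\ge s$, then $\mu_n\ge\delta(s)/s^2$, and the claim follows from Lemma 3.1(ii). Otherwise, convexity and Lemma 3.1(iii) give $\Delta_{f_n}(a_n,b_n)\ge\max\{0,\frac34c_n\}$, which again implies it. Summing over $n$, we get $1-\|\frac{a+b}2\|^2\ge\delta(s)/20$. Hence $1-\|\frac{a+b}2\|\ge\delta(s)/40$. □

The next lemma is the core of the argument.

**Lemma 3.4.** *For every $n$ and every method in $E$ with fewer than $m_n$ evaluations, there is a normalized pair of projection type for which the output has residual at least $\sigma_n/12$.*

*Proof.* We drop the index $n$.

*Step 1. Two subspaces.* Let $v_0,\dots,v_m\in V$ be arbitrary for the moment. Among the vectors $(\xi_0v_0,\dots,\xi_mv_m,y)$, define subspaces by
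$$\begin{aligned}W_1&:\quad\xi_0=0,\quad\xi_k=\xi_{k-1}\ (k\text{ even},\ 0<k<m),\quad\xi_m=\sqrt m\,\xi_{m-1},\quad y=0;\\ W_2&:\quad\xi_k=\xi_{k-1}\ (k\text{ odd}),\quad y=\sigma\xi_m .\end{aligned}$$

On $W_1$ we have $D=-\xi_m^2/m$. Thus $\Phi=|z|^2+\kappa\xi_m^2/m\ge\Gamma_\pm$, and Condition B gives
$$\Psi_v\le|z|^2-\kappa\xi_m^2/m+4\mu\sigma^2\xi_m^2\le\Phi\qquad(v\in V).$$
Hence $F=\Phi$ on $W_1$.

On $W_2$ we have $D=0$, so $\Gamma_\pm\le|z|^2$ and $\Phi=|z|^2+\mu\sigma^2\xi_m^2$. With $c=(v,v_m)$,
$$\Psi_v=|z|^2+\mu\sigma^2\xi_m^2\big((1-c)^2+3c^2\big).$$
By Lemma 2.3, $c\in[-1/2,1]$. On this interval $(1-c)^2+3c^2\le3$, with equality at $c=1$. Hence $F=\Psi_{v_m}$ on $W_2$.

Let $L_1,L_2$ be the self-adjoint operators of $\Phi,\Psi_{v_m}$. Lemma 3.2 provides contractive projections $P_1,P_2$ on $X$. We extend them by zero on the other summands of $E$.

*Step 2. The resolvents.* Both $L_1$ and $W_1$ split along the blocks
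$$\{z_0\},\ \{z_1,z_2\},\ \dots,\ \{z_{m-1},z_m\},\ \{y\},$$
and both $L_2$ and $W_2$ split along the blocks
$$\{z_0,z_1\},\ \dots,\ \{z_{m-2},z_{m-1}\},\ \{z_m,y\}.$$
We call a block $\{z_{k-1},z_k\}$ a *link*. The projection $P_1$ vanishes on $\{z_0\}$ and $\{y\}$. On each of the remaining blocks, $W_i$ is spanned by one vector $w$, and
$$P_ix=\frac{(x,L_iw)}{(w+\eta L_iw,\,L_iw)}\,(w+\eta L_iw).\tag{3.6}$$

On each of its links, $L_i$ multiplies $z_{k-1}$ by $1+\kappa$. It multiplies $z_k$ by $1-\kappa$ if $k<m$, and by $1$ if $k=m$. So the range of $P_i$ on a link is given by $\xi_k=r\xi_{k-1}$ if $k<m$, and by $\xi_m=r'\sqrt m\,\xi_{m-1}$ if $k=m$, where
$$r=\frac{1+\eta-\eta\kappa}{1+\eta+\eta\kappa},\qquad r'=\frac{1+\eta}{1+\eta+\eta\kappa}\in[r,1].$$
On the block $\{z_m,y\}$, the operator $L_2$ maps the vector with components $v_m,\sigma$ to the vector with components $(1+3\mu\sigma^2)v_m,0$. So the range of $P_2$ there is given by $y=\sigma'\xi_m$, where
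$$\sigma'=\frac{\sigma}{1+\eta(1+3\mu\sigma^2)}\ge\frac{8\sigma}9 .$$

Put $q=(q_0v_0,\dots,q_mv_m,0)$, where
$$q_k=\frac{r^k}{2\sqrt m}\quad(k<m),\qquad q_m=\frac{r'r^{m-1}}2 .$$
Since $r^m\ge1-2\eta\kappa m\ge1/2$, we have $q_m\ge1/4$. Also $|q|^2\le1/2$, so $\|q\|\le1$. By Lemma 2.2, the maps $T_ix=q+P_i(x-q)$ are the resolvents, for every step size, of a normalized pair of projection type.

On each link of $P_i$, the vector $q$ lies in the range of $P_i$. Hence (3.6) gives the following description, where now $\xi_k=(z_k,v_k)$.

(a) On each of its links, $T_i$ returns the components $\tau q_{k-1}v_{k-1}$ and $\tau q_kv_k$. Here $\tau$ is a linear combination of $\xi_{k-1}$ and $\xi_k$ whose coefficients do not depend on $v_0,\dots,v_m$.

(b) $T_1$ replaces $z_0$ by $q_0v_0$ and $y$ by $0$.

(c) $T_2$ replaces $z_m$ by $\xi_mv_m$ and $y$ by $\sigma'(\xi_m-q_m)$.

*Step 3. Choice of the vectors $v_k$.* We may assume that the method makes exactly $m-1$ evaluations, at $x^1,\dots,x^{m-1}$. Denote its output by $x^m$. Fix any $v_0\in V$. As soon as $x^i$ is known, use Lemma 2.3 to choose $v_i\in V$ orthogonal to the $z_i$-components of $x^1,\dots,x^i$.

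This rule guarantees that the point $x^i$ has $\xi_k=0$ for all $k\ge i$. Let $i<m$. By (a), at $x^i$ every link $\{z_{k-1},z_k\}$ with $k>i$ returns zero. By (c), the last block of $T_2$ returns $z_m=0$ and $y=-\sigma'q_m$. All other blocks involve only $v_0,\dots,v_i$. Thus the $i$-th evaluation can be answered before $v_{i+1},\dots,v_m$ are chosen, and the answer is correct for the pair finally obtained.

The output also has $\xi_m=0$. If $y$ is its last coordinate in $X$, then (b) and (c) give
$$\operatorname{res}(x^m)\ge\frac34\max\big\{|y|,\,|y+\sigma'q_m|\big\}\ge\frac38\,\sigma'q_m\ge\frac\sigma{12}.\qquad\square$$

**Theorem 3.2.** *Let $\delta$ be admissible and $0<\kappa\le1/4$. There is a uniformly Gâteaux differentiable norm on $\ell^2$ with $(1-\kappa)|x|\le\|x\|\le(1+\kappa)|x|$ such that the resulting space $E$ satisfies $\delta_E\ge\delta/40$ and*
$$\frac{\kappa}{\delta(400\varepsilon)}\le N_E(\varepsilon)\le\frac{640}{\delta(\varepsilon)}\qquad(0<\varepsilon\le\kappa/50).$$
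*The upper bound is achieved by* (1.1)*. The lower bound holds already for pairs of projection type.*

*Proof.* Take $\kappa_n=\kappa$ and $\sigma_n=2^{-n}\kappa$ for $n\ge1$, and define $\mu_n$ by (3.5). Let $m_n$ be the largest even integer not exceeding
$$\frac{\kappa_n}{2\mu_n\sigma_n^2}=\frac{128\kappa_n}{\delta(16\sigma_n)}.$$
This number is at least $8/\kappa_n\ge32$. So Condition B holds, and
$$m_n\ge\kappa_n/\delta(16\sigma_n).\tag{3.7}$$
Define $E$ by (3.4). Lemmas 3.1 and 3.3 give the properties of the norm, and Theorem 3.1 gives the upper bound.

For $\varepsilon\le\kappa/50$, choose $n$ with $12\varepsilon<\sigma_n\le24\varepsilon$. By Lemma 3.4 and (3.7),
$$N_E(\varepsilon)\ge m_n\ge\kappa/\delta(400\varepsilon).\qquad\square$$

*Remark 3.1.* Theorems 3.1 and 3.2 also give $\delta_E(\varepsilon)\le16\,\delta(400\varepsilon)/\kappa$ for $\varepsilon\le\kappa/50$. So $\delta$ is equivalent at zero to the true modulus of $E$.

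**Theorem 3.3.** *Let $\delta$ be admissible, and let $\omega$ be a positive function with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There is a uniformly smooth renorming $E$ of $\ell^2$ with $\delta_E\ge\delta/40$ such that $N_E(\varepsilon)\ge\omega(\varepsilon)/\delta(400\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof.* Take $\sigma_n=2^{-n}$ and $\kappa_n=\max\{2\sigma_n,\sup_{\varepsilon\le\sigma_n}\omega(\varepsilon)\}$. Then $\kappa_n$ decreases to $0$, and we keep only those $n$ with $\kappa_n\le1/4$. Define $\mu_n$, $m_n$ and $E$ as in the preceding proof. Everything except uniform smoothness follows as before.

For $x,h\in X_n$, put $S_n(x,h)=f_n(x+h)+f_n(x-h)-2f_n(x)$. By Lemma 3.1(i),
$$S_n(x,h)\le8\kappa_n|x|^2+4|h|^2 .$$
This is at most $12|h|^2$ if $|h|\ge\sqrt{\kappa_n}\,|x|$. The function $t\mapsto S_n(x,th)$ is convex and vanishes at $0$, so for smaller $h$ we get $S_n(x,h)\le12\sqrt{\kappa_n}\,|x||h|$.

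Use these bounds for $n>n_0$, and Lemma 3.1(iv) for $n\le n_0$. By the Cauchy–Schwarz inequality, for $x,h\in E$,
$$\|x+h\|^2+\|x-h\|^2-2\|x\|^2\le C(n_0)|h|^2+12\sqrt{\kappa_{n_0}}\,|x||h| .$$
Since $n_0$ is arbitrary, the modulus of smoothness satisfies $\rho_E(t)/t\to0$. □

**Theorem 3.4.** *There is a strictly convex renorming $E$ of $\ell^2$, with a uniformly Gâteaux differentiable norm, such that $N_E(\varepsilon)=\infty$ for all $\varepsilon<1/96$.*

*Proof.* Take $\kappa_n=1/4$, $\sigma_n=1/8$, $\mu_n=1/(4n)$ and $m_n=2n$, and apply Lemmas 3.3 and 3.4. □

The spaces above were built for our purpose. In $\ell^p$ we can prove a corresponding bound when the steps are restricted.

**Theorem 3.5.** *Let $2<p<\infty$. Consider a method in $\ell^p$ whose steps add up to at most $\Lambda$, whatever answers it receives. Then there is a normalized pair for which the output $x$ satisfies*
$$\operatorname{res}(x)\ge\tfrac12\theta_p\,(\Lambda+1)^{-1/p}.$$

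*Proof.* Put $\theta=\theta_p$ and $h=(\Lambda+1)^{-1/p}$. Let the method make $N$ evaluations. Denote its output by $x^{N+1}$, and set $\lambda_{N+1}=1$.

Fix disjoint sets of coordinates $I_0,\dots,I_{N+1}$, where $I_k$ has $k+1$ elements. Let $b_0$ and $b_0^*$ be the unit vector and the coordinate functional of $I_0$. As soon as $x^k$ and $\lambda_k$ are known, choose a nonzero functional $b_k^*$ supported on $I_k$ that vanishes at $x^1,\dots,x^k$. Choose a vector $b_k$ supported on $I_k$ at which it attains its norm, and scale both so that
$$\|b_k\|^p=\lambda_k,\qquad b_k^*(b_k)=\|b_k^*\|\,\|b_k\|=1 .$$
Then $\Pi x=\sum_kb_k^*(x)b_k$ is a projection of norm one.

For $w=\sum_{k=0}^{N+1}\xi_kb_k$, define $o_0=h$, and define $o_1,\dots,o_{N+1}$ recursively by $\xi_k=(1-\theta)o_k+\theta o_{k-1}$. Put
$$A_0w=\theta(\xi_0+h-o_{N+1})\,b_0+\theta\sum_{k=1}^{N+1}\frac{o_k-o_{k-1}}{\lambda_k}\,b_k .$$
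The map $A_0$ is affine, and its linear part $M$ is obtained by replacing $h$ by $0$ throughout. For this linear part, convexity of $|t|^p$ and Lemma 2.4 give
$$\|w\|^{p-2}\langle Mw,j(w)\rangle=\theta(\xi_0-o_{N+1})\varphi(\xi_0)+\theta\sum_{k=1}^{N+1}(o_k-o_{k-1})\varphi(\xi_k)\ge\frac\theta p|\xi_0|^p\ge0 .$$
By Lemma 2.2, the operator $Aw=A_0w+\ker\Pi$ with domain $R(\Pi)$ is accretive.

The equation $w=J^A_\lambda x$ means $w+\lambda A_0w=\Pi x$, that is,
$$\Big(1-\theta+\frac{\theta\lambda}{\lambda_k}\Big)o_k+\theta\Big(1-\frac\lambda{\lambda_k}\Big)o_{k-1}=b_k^*(x)\qquad(1\le k\le N+1),$$
$$(1+\theta\lambda)\xi_0+\theta\lambda(h-o_{N+1})=b_0^*(x).$$
This triangular system is always solvable, so $A$ is $m$-accretive. Let $B$ be the operator of projection type with $J^B_\lambda x=x-b_0^*(x)b_0$. The point $h(b_1+\dots+b_{N+1})$ is a common zero of norm at most $1$.

Take $x=x^i$ and $\lambda=\lambda_i$. The equation with $k=i$ reads $o_i=0$, and the later equations then give $o_k=0$ for $k>i$. So $\xi_k=0$ for $k>i$, and $J^A_{\lambda_i}x^i$ depends only on data already chosen. The construction is therefore consistent.

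For the output $x=x^{N+1}$, put $y=b_0^*(x)$. The same computation gives
$$b_0^*(x-J^A_1x)=\frac{\theta(y+h)}{1+\theta},\qquad b_0^*(x-J_1^Bx)=y .$$
If $|y|<\theta h/2$, then $y+h\ge3h/4$, and the first number is at least $\theta h/2$. In either case $\operatorname{res}(x)\ge\theta h/2$. □

## 4. Applications

We first show that admissibility does not exclude any modulus of convexity.

**Corollary 4.1.** *There are absolute constants $c,C>0$ with the following property. For every uniformly convex space $Y$ with $\dim Y\ge2$, there is a renorming $E$ of $\ell^2$ with a uniformly Gâteaux differentiable norm such that $\delta_E\ge c\,\delta_Y$ and*
$$\frac c{\delta_Y(400\varepsilon)}\le N_E(\varepsilon)\le\frac C{\delta_Y(\varepsilon)}\qquad(0<\varepsilon\le1/200).$$

*Proof.* The function $\delta(s)=s^2\inf_{s\le t\le2}\delta_Y(t)/t^2$ satisfies $\delta_Y/K\le\delta\le\delta_Y$ by Lemma 2.1, and it is admissible. Apply Theorem 3.2 with $\kappa=1/4$. □

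Next we consider the feasibility problem, whose Hilbert space version is treated in [8, Theorem 4.3].

**Corollary 4.2.** *Let $E$ and $\varepsilon$ be as in Theorem 3.2. Consider a deterministic algorithm that makes fewer than $\kappa/\delta(400\varepsilon)$ evaluations of two sunny nonexpansive retractions. Then there are such retractions onto finite-dimensional affine subspaces $C_1,C_2$, meeting in the unit ball, for which the output $x$ satisfies*
$$\max_i\operatorname{dist}(x,C_i)>\varepsilon/2 .$$

*Proof.* The maps $T_i$ in Lemma 3.4 are sunny nonexpansive retractions onto $C_i=q+R(P_i)$, and $\|x-T_ix\|\le2\operatorname{dist}(x,C_i)$. □

*Remark 4.1.* For these pairs, the sequence (1.1) satisfies $\operatorname{res}(x_{2n+1})=\|x_{2n+2}-x_{2n+1}\|$. So the lower bound applies directly to the asymptotic regularity in [8, Lemma 3.1], for every choice of parameters. It also applies to algorithms for common fixed points of two nonexpansive mappings, such as the one in [9].

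Condition A of [8] forces the steps to be bounded. Within this class we obtain the exact order in $\ell^p$.

**Corollary 4.3.** *Let $2<p<\infty$ and $\bar\lambda\ge1$. Among methods in $\ell^p$ with all steps at most $\bar\lambda$, the least number of evaluations that guarantees residual $\varepsilon$ for normalized pairs has exact order $\varepsilon^{-p}$ as $\varepsilon\to0$. This order is attained by* (1.1).

*Proof.* Theorem 3.5 gives $N\bar\lambda+1\ge(\theta_p/(2\varepsilon))^p$. Conversely, Clarkson's inequality [3] gives $\delta_{\ell^p}(\varepsilon)\ge(\varepsilon/2)^p/p$, and Theorem 3.1 applies. □

We make no claim about randomized methods, or about the optimal order in $\ell^p$ for unrestricted steps.

## 5. Examples

**Example 5.1.** We recall the acceleration available in a Hilbert space $E$. Let
$$T=(2J^B_\lambda-I)(2J^A_\lambda-I),\qquad w_0=0,\qquad w_{k+1}=\tfrac{k+1}{k+2}\,Tw_k .$$
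For a normalized pair, $T$ is nonexpansive and fixes a common zero $q$ with $\|q\|\le1$. Hence $\|w_n-q\|\le1$, and Lieder's theorem [10] gives $\|w_n-Tw_n\|\le2/(n+1)$.

Put $x=J^A_\lambda w_n$ and $x'=J^B_\lambda(2x-w_n)$. Then $\|x-x'\|\le1/(n+1)$, and both $Ax$ and $Bx'$ contain a vector of norm at most $1/\lambda$. Since $I-J^B_1$ is nonexpansive, $\operatorname{res}(x)\le1/(n+1)+1/\lambda$. Taking $n=\lfloor1/\varepsilon\rfloor$ and $\lambda$ large, we get
$$N_E(\varepsilon)\le2/\varepsilon+1 .$$

**Example 5.2.** Let $p\ge2$ and $\delta(s)=(s/2)^p$. Theorem 3.2 gives uniformly convex norms, arbitrarily close to the Hilbert norm, for which $N_E(\varepsilon)$ has exact order $\varepsilon^{-p}$. Thus the acceleration of Example 5.1 can be destroyed by an arbitrarily small change of norm, even one that keeps the modulus of convexity quadratic.

**Example 5.3.** Let $\delta(s)=\frac14s^2e^{-1/s}$ and $\omega(\varepsilon)=\varepsilon$. Theorems 3.1 and 3.3 give a uniformly convex and uniformly smooth renorming of $\ell^2$ in which $\log N_E(\varepsilon)$ has exact order $1/\varepsilon$. By contrast, if $B=0$, one evaluation suffices in every Banach space, since $\operatorname{res}(J^A_\lambda0)\le2/\lambda$.

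## References

[1] D. Ariza-Ruiz, G. López-Acedo, and A. Nicolae, *The asymptotic behavior of the composition of firmly nonexpansive mappings*, arXiv:1411.6779.

[2] H. H. Bauschke, P. L. Combettes, and S. Reich, *The asymptotic behavior of the composition of two resolvents*, Nonlinear Anal. **60** (2005), 283–301.

[3] J. A. Clarkson, *Uniformly convex spaces*, Trans. Amer. Math. Soc. **40** (1936), 396–414.

[4] J. P. Contreras and R. Cominetti, *Optimal error bounds for non-expansive fixed-point iterations in normed spaces*, Math. Program. **199** (2023), 343–374.

[5] T. Figiel, *On the moduli of convexity and smoothness*, Studia Math. **56** (1976), 121–155.

[6] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947.

[7] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program. **190** (2021), 57–87.

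[8] J. K. Kim and T. M. Tuyen, *Alternating resolvent algorithms for finding a common zero of two accretive operators in Banach spaces*, J. Korean Math. Soc. **54** (2017), 1905–1926.

[9] L. Leuştean and P. Pinto, *Rates of asymptotic regularity for the alternating Halpern-Mann iteration*, arXiv:2206.02226.

[10] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[11] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proceedings of the 39th International Conference on Machine Learning, PMLR **162**, 2022.

[14] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim. **27** (2017), 640–660.
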